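# The Limits of Joint Training in Forward-Inverse Problems: Frozen Wave Speeds and Biased Diffusivities in the Kernel Regime

Claude

*Autonomous unpublished manuscript*

**Abstract.** Inverse problems are often solved by training a neural network together with the unknown coefficients, on a loss made of the equation residual and the misfit at finitely many points. We study where this training leads for infinitely wide networks whose tangent kernel generates a sufficiently regular Sobolev space containing the solutions. Training is in continuous time, with exact integrals.

For the 1D transport equation and two classes of wave equations, the loss always tends to zero, but a wrong speed freezes. If the speed has a small learning rate, or is released only after a long warm-up of the network, it stays near its initial guess forever. This happens even for exact data with a strictly convex least-squares misfit.

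For parabolic equations, with initial and boundary errors penalized in the natural trace norms, there is no such freezing near a nondegenerate true parameter. In two space dimensions we find the global law: from any initialization, the parameter approaches, in time average, the critical set of an explicit determinant-weighted misfit. Noisy data therefore give an inconsistent estimate of the diffusivity. A rescaling of the residual turns the weighted misfit into ordinary least squares.

## 1. Introduction

Jo, Son, Hwang and Kim [1] proposed to compute the solution of a differential equation and its parameters in a single gradient descent. They tested the method on the 1D transport, 2D heat and 2D wave equations, with 13 to 61 point observations. Their justification is that a vanishing loss forces the correct parameter whenever the observations distinguish the parameters [1, Theorem 3.4]. This leaves open the question that matters to a user: *which parameter does training return?*

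We study this question in the kernel regime, where the answer depends on the type of the equation. There are three results, under the assumptions of Sections 1.2 and 2.

First, **hyperbolic parameters freeze** (Theorem 3.2). Let $p(\tau)$ be the parameter at training time $\tau$, and let $m(p)$ measure how far the exact solution with parameter $p$ is from the data. If the values of the speed at the sensors stably determine $p$, then
$$m(p(\tau))^M\,|p(\tau')-p(\tau)|\le C(1+\tau)^{-c}\qquad\text{for all }\tau'\ge\tau .$$
This holds for every rule for updating $p$ that does not increase the loss. An error that is not corrected early is never corrected, although the loss tends to zero. Wrong limits fill open sets. In particular, the implication in [1, Theorem 3.4] fails along the training trajectories themselves.

Second, **parabolic parameters do not freeze** (Theorem 3.3). For exact data, a nondegenerate true parameter has a neighborhood containing no other limit. The neighborhood is independent of the learning rate and of the initial network. This holds in every dimension.

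Third, for parabolic equations **in two space dimensions we identify the objective that training follows** (Theorem 3.4). For $\partial_tu=p\Delta u$ it is
$$p\sum_i|u_p(z_i)-y_i|^2 .$$
Its critical points do not depend on the kernel, the learning rate or the weight of the data term. With noisy data, the factor $p$ causes a bias that persists as the number of observations grows.

The rest of this section reviews earlier work and formulates the problem. Section 2 describes the network and its training. Section 3 contains the theorems and proofs, Section 4 applies them to three equations, and Section 5 concludes.

### 1.1. Background

The joint loss appears in [1] and in Raissi, Perdikaris and Karniadakis [2]. Error estimates such as those of Mishra and Molinaro [3] are conditional on the training error.

Training itself is usually analyzed in the kernel limit [4, 5]. Jiang, Sirignano and Cohen [6] proved global convergence for known linear equations, allowing point data. Sirignano, Spiliopoulos and Cohen [7] treated a class of known nonlinear equations. Li and Wu [8] showed that gradient descent drives the empirical loss to zero for an inverse wave source problem, in which the operator is known and the observations cover a subdomain. Here the unknown lies in the principal part of the operator, and we study its limit.

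Joint training is a continuous-time all-at-once Landweber method [9]. The standard convergence theory is local in all unknowns and assumes a tangential cone condition [10] or Hölder stability [11]. Theorem 3.3 starts from the distance monotonicity argument of [10] and modifies it to allow an arbitrary initial network.

Several earlier observations are close to ours.

- Point values can be fitted at vanishing cost when points have zero capacity. This is classical; see [12] for its role in semi-supervised learning.
- Gradient descent can select a limit when the infimum of the loss is not attained [13].
- Symes [14] wrote the objective of the penalty method of van Leeuwen and Herrmann [15] as a velocity-dependent weighted misfit, and exhibited spurious local minima. The freezing found here is different, because it occurs without spurious stationary points.
- McShannon and Dietrich [16] observed numerically that the scaling of the residual can favor a wrong coefficient.
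- Atchadé and Mukherjee [17] remove the bias of consistent, explicitly regularized estimators.

To our knowledge, neither the freezing estimate nor the limit law for unregularized training was known.

### 1.2. Problem formulation

Let $\Omega\subset\mathbb R^d$ be a smooth bounded domain, $Q=(0,T)\times\Omega$, $\Sigma=(0,T)\times\partial\Omega$ and $z=(t,x)$. The parameter $p$ ranges over a compact box $P$. We write the equation $L_pu=0$, together with its initial and boundary conditions, as
$$A_pu=F\quad\text{in }Y .$$
The first component of $A_pu$ is $L_pu\in L^2(Q)$. The others are the traces in the following table.

| Case | $L_p$ | Dimension | Traces and their norms |
|---|---|---|---|
| (T) | $\partial_t+a_p(t,x)\partial_x$ | $\Omega=(0,1)$ | $u(0)$ and the inflow value $u(\cdot,0)$, both in $L^2$ |
| (W0) | $\partial_t^2-a_p\Delta$, with $a_p=p$ | $d\ge2$ | $u(0)$, $\partial_tu(0)$, $u_\Sigma$, all in $L^2$ |
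| (W1) | $\partial_t^2-a_p(x)\Delta$ | $d\ge3$ | $u(0)\in H^1$, $\partial_tu(0)\in L^2$, $u_\Sigma\in H^1$ |
| (D) | $\rho_p\partial_t-a_p:\nabla^2+b_p\cdot\nabla+c_p$ | $d\ge1$ | $u(0)\in H^1$, $u_\Sigma\in H^{3/2,3/4}$ |

All coefficients are smooth in $(p,z)$ near $P\times\overline Q$, and $a_p,\rho_p>0$. In (D), $a_p$ is a positive definite matrix. Cases (T) and (W0) use plain $L^2$ penalties, as in [1].

In the three hyperbolic cases we write $L_p=\partial_t^k-a_p\mathcal D$, where $(k,\mathcal D)$ is $(1,-\partial_x)$ or $(2,\Delta)$. We put $j=0$ in (T) and (W0), and $j=1$ in (W1). The classical stability estimates, uniform in $p$, are
$$\sup_t\|v(t)\|_{H^j(\Omega)}+\|v\|_{H^j(Q)}\lesssim\|A_pv\|_Y\qquad\text{in (T), (W0), (W1)},\tag{1.1}$$
$$\|v\|_X\asymp\|A_pv\|_Y,\qquad X=L^2(0,T;H^2)\cap H^1(0,T;L^2),\qquad\text{in (D)}.\tag{1.2}$$
For (T), (1.1) follows by multiplying by $v$. For waves see [18] and [19, §24.1]. For (1.2) see [20, Ch. IV, §9].

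The observations are numbers $y_1,\dots,y_N$ at distinct points $z_i=(t_i,x_i)\in Q$. We write $Eu=(u(z_i))_{i\le N}$.

**Standing assumptions.** We fix a real number $s$ with $s>\max(k,d+1-k)$ in the hyperbolic cases, and with $s\ge2$, $s>(d+1)/2$ in case (D). In every case $H^s(Q)\subset C(\overline Q)$. We assume that the solutions $u_p$ of $A_pu=F$, $p\in P$, exist and are bounded in $H^s(Q)$. In case (D) we assume that $p\mapsto u_p\in H^s(Q)$ is smooth near $P$.

The mismatch at the $i$-th sensor is
$$m_i(p)=y_i-u_p(z_i).$$
The data are *exact* if $y=Eu_{p^*}$ for some $p^*\in P$. Following [1], the observation set is *clear* if $p\mapsto Eu_p$ is injective.

## 2. Methodology

### 2.1. Network architecture

In the kernel limit, gradient flow on the weights becomes gradient flow in the reproducing kernel Hilbert space $\mathcal H$ of the tangent kernel [4, 5]. Our only assumption on the architecture is
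$$\mathcal H=H^s(Q),\quad\text{with an equivalent Hilbert norm.}$$

An example is the sine network
$$u_\theta(z)=\sqrt{2/n}\,\sum_{l=1}^n\alpha_l\sin(w_l\cdot z+\beta_l).\tag{2.1}$$
Initially $\alpha_l=0$, the $\beta_l$ are uniform on $[0,2\pi]$, and the $w_l$ have density proportional to $(1+|w|^2)^{-s}$, all independently. The tangent kernel is the Matérn kernel $\mathbb E\cos(w\cdot(z-z'))$, whose space is $H^s(Q)$ [21, Ch. 10].

### 2.2. Loss function and training

For a weight $\lambda>0$, let
$$\mathcal L(u,p)=\tfrac12\|A_pu-F\|_Y^2+\tfrac\lambda2|Eu-y|^2 .$$
Joint training, with relative learning rate $\gamma>0$ for the parameter, is the flow
$$\dot u=-\nabla_u\mathcal L,\qquad \dot p\in-\gamma\nabla_p\mathcal L-N_P(p).\tag{2.2}$$
The dot denotes $d/d\tau$, the gradient $\nabla_u$ is taken in $\mathcal H$, and the normal cone $N_P$ keeps $p$ in $P$.

This is a locally Lipschitz perturbation of a maximal monotone flow, so it is well posed [22]. The loss $\ell(\tau)=\mathcal L(u(\tau),p(\tau))$ satisfies
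$$\dot\ell=-\|\dot u\|_{\mathcal H}^2-|\dot p|^2/\gamma\quad\text{a.e.}\tag{2.3}$$
Hence $\|u(\tau)-u(0)\|_{\mathcal H}\le\sqrt{\tau\ell(0)}$, and solutions are global.

Our hyperbolic results allow more general updates.

**Definition 2.1.** A *descent path* consists of a measurable $p:[0,\infty)\to P$ and a locally absolutely continuous $u:[0,\infty)\to\mathcal H$ such that $\dot u=-\nabla_u\mathcal L(u,p)$ a.e. and
$$\ell(\tau')+\int_\tau^{\tau'}\|\dot u\|_{\mathcal H}^2\le\ell(\tau)\qquad\text{for all }\tau\le\tau'.$$

This includes (2.2), learning-rate schedules for $p$, periods in which $p$ is held fixed, and exact minimization over $p$ at discrete times.

The following standard argument (cf. [5]) connects (2.2) with finite networks.

**Proposition 2.1.** *Suppose $s>r+(d+1)/2$ for an integer $r>(d+1)/2$. Train all weights of (2.1) by gradient flow, and train $p$ as in (2.2). Almost surely, as $n\to\infty$, the trajectory converges in $H^r(Q)\times P$ to the solution of (2.2) with $u(0)=0$, uniformly on bounded time intervals.*

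*Proof.* The loss is smooth on $Z=H^r(Q)$. The network satisfies $\dot u=-JJ^*\nabla_Z\mathcal L$ with $J=D_\theta u_\theta$. The limit flow has the same form, with $JJ^*$ replaced by the covariance operator $\mathcal K$ of $\sqrt2\sin(w\cdot z+\beta)$ in $Z$.

Since $\mathbb E|w|^{2r}<\infty$, the law of large numbers gives $JJ^*\to\mathcal K$ in norm at initialization. On $[0,S]$, energy dissipation gives $|\theta-\theta(0)|^2\le S\ell(0)$. Summing over neurons,
$$\|J(\theta)-J(\theta(0))\|_{HS}^2\le C_S\,n^{-1}\max_{l\le n}(1+|w_l(0)|)^{2r}\to0\quad\text{a.s.}$$
Gronwall's inequality and the monotonicity of $N_P$ finish the proof. ∎

## 3. Theoretical results

We first determine what it costs to fit the data with a prescribed, possibly wrong, parameter. We then use these estimates to follow the parameter during training.

Unmarked norms and inner products are those of $L^2$. We fix smooth cutoffs $\chi_i=\chi(\cdot-z_i)$ with values in $[0,1]$. They equal $1$ near $z_i$ and are supported in small disjoint balls in $Q$.

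### 3.1. Forward problem

In the hyperbolic cases put
$$\beta=\frac d2-j>0,\qquad\sigma=s-j>\beta,\qquad\Lambda(\tau)=(1+\tau)^{1/(2\sigma)}.$$
One should think of $\Lambda(\tau)$ as the frequency resolved at time $\tau$. We extend $a_p$ to the whole space, keeping it uniformly positive with bounded derivatives.

**Lemma 3.1.** *In the hyperbolic cases, for all $p\in P$ and $\Lambda\ge1$ there are $\varphi_1,\dots,\varphi_N\in\mathcal H$ with*
$$\varphi_i(z_l)=\delta_{il},\qquad\|A_p\varphi_i\|_Y\lesssim\Lambda^{-\beta},\qquad\|\varphi_i\|_{\mathcal H}\lesssim\Lambda^{s-d/2}.$$

*Proof.* In (T) and (W1) we have $j=k-1$. Fix $\psi\in C_c^\infty(\mathbb R^d)$ with $\psi(0)=1$. Solve $L_pW=0$ on the whole space with $W(t_i,x)=\psi(\Lambda(x-x_i))$, and with $\partial_tW(t_i)=0$ if $k=2$.

Energy estimates and interpolation give $\|W\|_{H^r(Q)}\lesssim\Lambda^{r-d/2}$ for $r\ge k-1$. Take $\varphi_i=\chi_iW$. Its traces vanish, and $L_p\varphi_i=[L_p,\chi_i]W$, where the commutator has order $k-1$. The bounds follow.

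In (W0), take $\psi\in C_c^\infty(1,2)$ with $\int\psi(|\xi|)\,d\xi=1$, and let
$$U(t,x)=\int_{\mathbb R^d}\cos(\sqrt p\,t|\xi|)\,e^{ix\cdot\xi}\psi(|\xi|)\,d\xi .$$
For $|x|\ge1$, the Fourier transform of the surface measure of the sphere is $\sum_\pm e^{\pm i|x|}g_\pm(|x|)$, with symbols $g_\pm$ of order $-(d-1)/2$ [23, Ch. VIII]. A radial integration by parts therefore gives
$$|U(t,x)|\lesssim(1+|x|)^{-(d-1)/2}\big(1+\big||x|-\sqrt p\,|t|\big|\big)^{-1}.\tag{3.1}$$

Set
$$W_i(t,x)=\sum_\pm U\big(\Lambda(t\pm t_i),\Lambda(x-x_i)\big).$$
Then $L_pW_i=0$, and $\partial_tW_i(0)=0$ because $W_i$ is even in $t$. Plancherel's theorem gives $\|W_i(0)\|\lesssim\Lambda^{-d/2}$ and $\|W_i\|_{H^s(Q)}\lesssim\Lambda^{s-d/2}$. Since $x_i\notin\partial\Omega$, integrating the square of (3.1) in time gives $\|W_i\|_{L^2(\Sigma)}\lesssim\Lambda^{-d/2}$.

Since $d\ge2$, (3.1) also gives $W_i(z_l)\to\delta_{il}$ as $\Lambda\to\infty$, uniformly in $p$. For $\Lambda$ above some $\Lambda_0$, invert this matrix to obtain the $\varphi_i$. For smaller $\Lambda$, use the functions obtained at $\Lambda_0$. ∎

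The next theorem shows that the loss vanishes whether or not the parameter is correct. Along descent paths, constants may depend on a bound for $\|u(0)\|_{\mathcal H}$, but not otherwise on the path.

**Theorem 3.1.** *In the hyperbolic cases, every descent path satisfies*
$$\ell(\tau)\lesssim\Lambda(\tau)^{-2\beta},\qquad\|u(\tau)\|_{\mathcal H}\lesssim\Lambda(\tau)^{s-d/2}.$$

*Proof.* Let $\alpha=\beta/\sigma\in(0,1)$ and $S\ge1$. Apply Lemma 3.1 with $\Lambda=S^{1/(2\sigma)}$. For each $p$, the function $w=u_p+\sum_im_i(p)\varphi_i$ has $\mathcal L(w,p)\lesssim S^{-\alpha}$ and $\|w\|_{\mathcal H}\lesssim S^{(1-\alpha)/2}$.

Since $\mathcal L$ is convex in $u$,
$$\ell(\tau)\le\mathcal L(w,p(\tau))-\langle\dot u,u-w\rangle_{\mathcal H}\le CS^{-\alpha}-\frac12\frac d{d\tau}\|u\|_{\mathcal H}^2+CS^{(1-\alpha)/2}\|\dot u\|_{\mathcal H}.$$
Integrate over $[0,S]$ and use that $\ell$ is nonincreasing:
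$$S\ell(S)\lesssim S^{1-\alpha}+S^{(1-\alpha)/2}\int_0^S\|\dot u\|_{\mathcal H}.$$

Fix $S_0$ and let $K=\sup_{1\le S\le S_0}S^\alpha\ell(S)<\infty$. For $S\le S_0$, Cauchy–Schwarz on dyadic intervals gives
$$\int_0^S\|\dot u\|_{\mathcal H}\le\sqrt{\ell(0)}+\sum_{1\le2^n<S}\big(2^n\ell(2^n)\big)^{1/2}\lesssim(1+\sqrt K)\,S^{(1-\alpha)/2}.$$
Hence $K\lesssim1+\sqrt K$, so $K\lesssim1$ independently of $S_0$. Both claims follow. ∎

A function obeying these bounds cannot have a large point value unless it oscillates at frequency about $\Lambda$.

**Lemma 3.2.** *In the hyperbolic cases, let $\Lambda\ge1$, $\|A_pv\|_Y\lesssim\Lambda^{-\beta}$ and $\|v\|_{\mathcal H}\lesssim\Lambda^{s-d/2}$. Put $f=\chi_iv$. Then*
$$\|f\|_{H^r}\lesssim\Lambda^{r-d/2}\quad(j\le r\le s),\qquad\|L_pf\|\lesssim\Lambda^{k-1-d/2}.\tag{3.2}$$
*Moreover, for some $\theta>0$ depending only on $d,k,j,s$,*
$$|v(z_i)|\lesssim\big(\Lambda^{-1}+\Lambda^{d/2-k}\|\mathcal Df\|\big)^\theta.\tag{3.3}$$

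*Proof.* By (1.1) and interpolation, $\|v\|_{H^r(Q)}\lesssim\Lambda^{r-d/2}$ for $j\le r\le s$. Since $[L_p,\chi_i]$ has order $k-1\ge j$, we get (3.2).

Let $\eta$ denote the bracket in (3.3), so that $\eta\lesssim1$. From $\partial_t^kf=L_pf+a_p\mathcal Df$ we get
$$\|f\|_{H^k}\lesssim\|\mathcal Df\|+\|L_pf\|+\|f\|_{H^{k-1}}\lesssim\eta\Lambda^{k-d/2}.$$
Choose $r$ with $\max(k,d+1-k)<r<s$. Interpolation gives $\|f\|_{H^r}\lesssim\eta^\vartheta\Lambda^{r-d/2}$, where $\vartheta=(s-r)/(s-k)$.

Let $f=\sum f_\mu$, with $f_\mu=\Pi_\mu f$ and $\mu=1,2,4,\dots$, be a Littlewood–Paley decomposition in $x$. Bernstein's inequality and (1.1) give
$$\|f_\mu\|_\infty\lesssim(\mu/\Lambda)^\beta.\tag{3.4}$$

For high frequencies we use the equation. The Friedrichs commutator bound $\|[\Pi_\mu,a]\nabla g\|\lesssim\|\nabla a\|_\infty\|g\|$ and (3.2) give $\|L_pf_\mu\|\lesssim\Lambda^{k-1-d/2}$.

Let $e_\mu(t)=\int f_\mu^2\,dx$ if $k=1$, and $e_\mu(t)=\int\big(a_p^{-1}|\partial_tf_\mu|^2+|\nabla f_\mu|^2\big)dx$ if $k=2$. Since $e_\mu(0)=0$, the energy identity yields
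$$\sup_te_\mu\lesssim\big(\|L_pf_\mu\|+\|f_\mu\|_{H^{k-1}}\big)\|f_\mu\|_{H^{k-1}}\lesssim\Lambda^{k-1-d/2}\mu^{k-1-r}\|f\|_{H^r}.$$
For $\mu\ge2$, Bernstein's inequality now gives
$$\|f_\mu\|_\infty^2\lesssim\mu^{d-2k+2}\sup_te_\mu\lesssim\eta^\vartheta(\Lambda/\mu)^{r-(d+1-k)}.\tag{3.5}$$

Sum the smaller of the bounds (3.4) and (3.5) over $\mu$. This gives $|f(z_i)|\lesssim\Lambda^{-\beta}+\eta^{\theta'}$ for some $\theta'>0$. Since $\Lambda^{-1}\le\eta$, (3.3) follows. ∎

For parabolic equations in the plane, the cost of fitting the data has an exact asymptotic form. Define
$$\kappa_i(p)=\rho_p(z_i)\sqrt{\det a_p(z_i)},\qquad\Phi(p)=\sum_{i=1}^N\kappa_i(p)\,m_i(p)^2,\qquad\Psi=4\pi(s-1)\Phi.\tag{3.6}$$

**Lemma 3.3.** *In case (D) with $d=2$, let $V_R(p)=\min\{\mathcal L(u,p):\|u\|_{\mathcal H}\le R\}$. As $R\to\infty$,*
$$V_R(p)\log R\to\Psi(p),$$
*uniformly on a neighborhood of $P$. Moreover, for large $R$ there are $\varphi_i$ with $\varphi_i(z_l)=\delta_{il}$, $\|\varphi_i\|_X^2\lesssim1/\log R$ and $\|\varphi_i\|_{\mathcal H}\le R$.*

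*Proof.* Fix $i$. Freeze the leading coefficients at $z_i$ to obtain $L^0=\rho\partial_t-a:\nabla^2$, with symbol $\zeta=i\rho\omega+a\xi\cdot\xi$. Changing variables to $(\rho\omega,a\xi\cdot\xi)$ gives
$$(2\pi)^{-3}\int_{\mathbb R^3}g(|\zeta|)\,d\omega\,d\xi=\frac1{8\pi\kappa_i}\int_0^\infty g(r)\,r\,dr.\tag{3.7}$$

*Upper bound.* Let $h=R^{-1/(s-1)}$. Let $\phi$ be smooth, equal to $1$ on $[0,1]$ and to $0$ on $[2,\infty)$. Define a real function $G$ by
$$\widehat G=\big(\phi(h|\zeta|)-\phi(|\zeta|)\big)\,|\zeta|^{-2}.$$
By (3.7), both $G(0)$ and $\|L^0G\|^2$ equal $(8\pi\kappa_i)^{-1}\log(1/h)+O(1)$. Also $\|G\|_{H^s}\lesssim h^{1-s}=R$ and $\|G\|+\|\nabla G\|\lesssim1$.

The first derivatives of $\omega\widehat G$ and of $\xi_a\xi_b\widehat G$ are $O(|\zeta|^{-3/2})$ and are supported in $|\zeta|\ge1$. So $|z|\partial_tG$ and $|z|\nabla^2G$ are bounded in $L^2$. It follows that
$$L_p\big(\chi_iG(\cdot-z_i)\big)=(L^0G)(\cdot-z_i)+O_{L^2}(1).$$

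Thus $\varphi_i=\chi_iG(\cdot-z_i)/G(0)$ satisfies
$$\|A_p\varphi_i\|_Y^2=\frac{8\pi(s-1)\kappa_i+o(1)}{\log R},\qquad\|\varphi_i\|_{\mathcal H}\lesssim\frac R{\log R}.$$
The $\varphi_i$ have disjoint supports. The function $u_p+\sum_im_i(p)\varphi_i$ gives the upper bound, and (1.2) gives the last assertion.

*Lower bound.* Let $u$ attain $V_R(p)$, and put $v=u-u_p$, $w=\chi_iv$ and $h=(R\log R)^{-1/(s-1)}$. By the upper bound, $\|v\|_X=o(1)$ and $v(z_i)=m_i(p)+o(1)$.

Let $\Gamma$ be the heat kernel of $\rho^{-1}L^0$, and put
$$\psi(t,x)=\rho^{-1}\Gamma(t_i+h-t,\,x_i-x)\,\mathbf 1_{0<t<t_i}.$$
By Duhamel's formula, $\int\psi L^0w=(\Gamma(h)*w(t_i))(x_i)$. Therefore
$$\Big|w(z_i)-\int\psi L^0w\Big|\lesssim\int\min(1,h|\xi|^2)\,|\widehat w|\lesssim\|w\|_X+h^{s-1}\|w\|_{H^s}=o(1).$$
The second inequality is Cauchy–Schwarz. It uses that
$$\int_{\mathbb R^3}\frac{\min(1,h|\xi|^2)^2}{\omega^2+|\xi|^4+h^{2s-2}|\omega|^{2s}}\,d\omega\,d\xi$$
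is independent of $h$, by parabolic scaling, and finite, since $s>1$.

Next write $L^0w=\chi_iL_pv+g_1+g_2$, where
$$|g_1|\lesssim|z-z_i|\big(|\partial_tv|+|\nabla^2v|\big),\qquad|g_2|\lesssim|v|+|\nabla v|.$$
Ladyzhenskaya's inequality gives $\|g_2\|_{L^4}\lesssim\|v\|_X$. Gaussian integrals show that $\||z-z_i|\psi\|$ and $\|\psi\|_{L^{4/3}}$ are bounded independently of $h$. Hence
$$m_i(p)=\int\psi\,\chi_iL_pv+o(1).$$

Finally, $\int\Gamma(t,x)^2dx=\Gamma(2t,0)$ gives $\|\psi\|^2=(8\pi\kappa_i)^{-1}\log(1+t_i/h)$. By Cauchy–Schwarz,
$$\|\chi_iL_pv\|^2\log R\ge8\pi(s-1)\kappa_i\,m_i(p)^2-o(1).$$
Sum over $i$ and divide by two. ∎

### 3.2. Inverse problem

We begin with the hyperbolic cases.

**Definition 3.1.** A set $I\subset\{1,\dots,N\}$ is *separating* if, for some $c_0>0$,
$$\max_{i\in I}|a_p(z_i)-a_q(z_i)|\ge c_0|p-q|\qquad\text{for all }p,q\in P .$$
When such a set exists, we put
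$$m(p)=\max_{I\text{ separating}}\ \min_{i\in I}|m_i(p)|.$$

If $a_p=p$, every sensor is separating and $m(p)=\max_i|m_i(p)|$. For exact data on a clear set we then have $m(p)>0$ for every $p\ne p^*$.

The function $m$ is Hölder continuous. Indeed, $A_p(u_p-u_q)=(A_q-A_p)u_q$, so (1.1) gives $\sup_t\|u_p(t)-u_q(t)\|\lesssim|p-q|$. Interpolation with the $H^s$ bound gives Hölder continuity in the maximum norm.

**Theorem 3.2 (freezing).** *In case (T), (W0) or (W1), suppose a separating set exists. There are $C,M>0$, depending only on the problem, on $\mathcal H$ and on a bound for $\|u(0)\|_{\mathcal H}$, such that every descent path satisfies*
$$m(p(\tau))^M\,|p(\tau')-p(\tau)|\le C(1+\tau)^{-1/(2\sigma)}\qquad\text{for all }\tau'\ge\tau\ge0.\tag{3.8}$$

The idea is that the network absorbs the mismatch with a thin wave traveling at the current speed. This wave changes slowly during training, and it cannot nearly solve the equation for two different speeds.

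*Proof.* There are finitely many separating sets, so they share a constant $c_0$. Since $|\nabla_z(a_p-a_q)|\lesssim|p-q|$, we may take the supports of the $\chi_i$ so small that the following holds. For every separating $I$ and all $p\ne q$, there is $i\in I$ such that
$$a_p-a_q\text{ has one sign, and modulus at least }\tfrac12c_0|p-q|,\text{ on }\operatorname{supp}\chi_i.\tag{3.9}$$

*Step 1: one time window.* Let $0<b\le1$ and $\Lambda=\Lambda(\tau)$. Suppose that
$$m(p(\tau))\ge b,\qquad\Lambda\ge C_1b^{-M_1},\qquad\tau\le\tau'\le\tau+\varepsilon(1+\tau),\qquad\varepsilon=b^{M_1}/C_1 .$$
We claim that, if $C_1$ and $M_1$ are large enough,
$$|p(\tau')-p(\tau)|\lesssim b^{-1/\theta}\Lambda^{-1}.\tag{3.10}$$

Write $p=p(\tau)$ and $q=p(\tau')$, and assume $p\ne q$. Choose $I$ attaining $m(p)$, and then $i\in I$ as in (3.9). Set
$$f=\chi_i\big(u(\tau)-u_p\big),\qquad g=\chi_i\big(u(\tau')-u_q\big).$$
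By Theorem 3.1, Lemma 3.2 applies to both functions with the same $\Lambda$, and with parameters $p$ and $q$ respectively.

We have $|f(z_i)|\ge b-\sqrt{2\ell(\tau)/\lambda}\ge b/2$. For large $C_1$ and $M_1$, (3.3) therefore gives
$$\|\mathcal Df\|\gtrsim b^{1/\theta}\Lambda^{k-d/2}.\tag{3.11}$$

The descent inequality gives
$$\|u(\tau')-u(\tau)\|_{\mathcal H}\le\big(\varepsilon(1+\tau)\ell(\tau)\big)^{1/2}\lesssim\sqrt\varepsilon\,\Lambda^{s-d/2}.$$
Hence $\|f-g\|_{H^s}\lesssim\sqrt\varepsilon\,\Lambda^{s-d/2}+1$. Interpolating with $\|f-g\|_{H^j}\lesssim\Lambda^{j-d/2}$,
$$\|\mathcal D(f-g)\|\lesssim\big(\sqrt\varepsilon+\Lambda^{d/2-s}\big)^{(k-j)/\sigma}\Lambda^{k-d/2}.$$
Given any fixed $c_1\in(0,1)$, (3.11) shows that large $C_1$ and $M_1$ ensure
$$\|\mathcal D(f-g)\|\le c_1\|\mathcal Df\|.\tag{3.12}$$

For compactly supported $H^k$ functions, $\langle\partial_t^kf,\mathcal Dg\rangle=\langle\mathcal Df,\partial_t^kg\rangle$. This gives the exact identity
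$$\big\langle(a_q-a_p)\mathcal Df,\mathcal Dg\big\rangle=\langle L_pf,\mathcal Dg\rangle-\langle\mathcal Df,L_qg\rangle .$$
By (3.9) and (3.12), the left side has modulus at least $(c_0/2-Cc_1)|p-q|\,\|\mathcal Df\|^2$. By (3.2) and (3.12), the right side has modulus at most $C\Lambda^{k-1-d/2}\|\mathcal Df\|$. Choose $c_1$ small and apply (3.11). This proves (3.10).

*Step 2: all later times.* We may assume $m(p(\tau))>0$. Put $b=\min(1,m(p(\tau))/2)$ and define $\tau_n$ by $1+\tau_n=(1+\varepsilon)^n(1+\tau)$.

Suppose first that $\Lambda(\tau)\ge C_2b^{-M_2}$, with $C_2\ge C_1$ and $M_2\ge M_1$. As long as $m(p(\tau_n))\ge b$, Step 1 applies on $[\tau_n,\tau_{n+1}]$. The displacement accumulated over these intervals is at most
$$Cb^{-1/\theta}\sum_{n\ge0}\Lambda(\tau_n)^{-1}\le\frac{C'b^{-1/\theta}}{\varepsilon\,\Lambda(\tau)}\le\frac{C''b^{-M_1-1/\theta}}{\Lambda(\tau)}.\tag{3.13}$$
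For large $C_2$ and $M_2$, Hölder continuity shows that such a displacement changes $m$ by at most $b$. By induction, $m(p(\tau_n))\ge b$ for all $n$. So (3.13) bounds $|p(\tau')-p(\tau)|$ for every $\tau'\ge\tau$.

If instead $\Lambda(\tau)<C_2b^{-M_2}$, then $|p(\tau')-p(\tau)|\le\operatorname{diam}P\lesssim b^{-M_2}/\Lambda(\tau)$. Since $m$ is bounded, $b\gtrsim m(p(\tau))$, and (3.8) follows in both cases. ∎

**Corollary 3.1.** *In the setting of Theorem 3.2, fix $u(0)$ and $q\in P$ with $m(q)>0$.*

*(a) For small $\gamma$, the flow (2.2) with $p(0)=q$ satisfies $\sup_\tau|p(\tau)-q|\le C_q\gamma^{1/(2\sigma+2)}$.*

*(b) If a descent path holds $p=q$ on $[0,\tau_0]$, then $\sup_\tau|p(\tau)-q|\le C_q(1+\tau_0)^{-1/(2\sigma)}$, whatever rule updates $p$ afterwards.*

*(c) For small $\gamma$ in (a), or large $\tau_0$ in (b), $p(\tau)$ converges to some $p_\infty$ with $m(p_\infty)>0$. Moreover, $\ell(\tau)\to0$ and $u(\tau)\to u_{p_\infty}$ in $L^\infty(0,T;L^2)$.*

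*(d) Let $q$ be interior to $P$. For every small $\gamma$, some initial guess gives exactly $p_\infty=q$. The same holds for every $\gamma>0$ if (2.2) is preceded by a long enough period with $p$ held fixed.*

*Proof.* By (2.3), $|p(\tau)-q|\le\sqrt{\gamma\tau\ell(0)}$. Use this bound up to $\tau=\gamma^{-\sigma/(\sigma+1)}$, where $m(p(\tau))\ge m(q)/2$ for small $\gamma$. Use (3.8) from then on. This proves (a). Part (b) is (3.8) at $\tau_0$.

In both situations $m(p(\tau))\ge m(q)/2$ for all $\tau$. So $p(\tau)$ is Cauchy by (3.8). Theorem 3.1 and (1.1) give the rest of (c).

For (d), note that these estimates are uniform for guesses $p_0$ in a small closed ball $B$ centered at $q$. The map $p_0\mapsto p_\infty$ is a uniform limit of continuous maps. It moves points by less than the radius of $B$. Apply Brouwer's theorem to $p_0\mapsto q+p_0-p_\infty$. ∎

**Remark 3.1.** For exact data on a clear set, $\mathcal L$ has no stationary point except $(u_{p^*},p^*)$. Indeed, a stationary point is a constant descent path, so it has zero loss by Theorem 3.1. Freezing is therefore not caused by local minima of $\mathcal L$.

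**Remark 3.2.** Multiplying $F$, $y$ and $u(0)$ by $\delta$ has the same effect on $p(\tau)$ as multiplying $\gamma$ by $\delta^2$. So (a) applies at any fixed learning rate when the signal is weak enough.

We turn to parabolic equations. In Corollary 3.1 the wrong limits can accumulate at the true parameter. The next theorem excludes this.

**Theorem 3.3 (no freezing).** *In case (D), let the data be exact, and let the Jacobian of $p\mapsto Eu_p$ be injective at $p^*$. There is $r_0>0$, independent of $\gamma$ and of the initial state, with the following property. Every solution of (2.2) with $|p(\tau)-p^*|\le r_0$ for all large $\tau$ satisfies*
$$|p(\tau)-p^*|+\|u(\tau)-u_{p^*}\|_X=O\big(\tau^{-\theta/(4+2\theta)}\big),\qquad\theta=1-\frac{d+1}{2s}.$$

In particular, if $P$ is shrunk to lie within distance $r_0$ of $p^*$, training succeeds from every initial network and at every learning rate.

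*Proof.* Write $u^*=u_{p^*}$, $\delta=p-p^*$, $v=u-u_p$ and $r=Eu-y$. Let
$$e=u^*-u_p+(\partial_pu_p)\delta,\qquad\text{so that }\|e\|_{\mathcal H}\lesssim|\delta|^2 .$$
For $|\delta|\le r_0$ with $r_0$ small, injectivity gives $|\delta|\lesssim|Eu_p-y|\le|r|+|Ev|$. Hence $|Ee|\lesssim r_0(|r|+|Ev|)$.

We correct $e$ at the sensors. If $|Ev|\le|r|$, set $\varphi=0$. Otherwise choose $i$ maximizing $|v(z_i)|$, and set
$$\varphi=\sum_l\frac{e(z_l)}{v(z_i)}\,(\chi_iv)(\cdot-z_l+z_i),$$
so that $E\varphi=Ee$. In both cases,
$$|E(e-\varphi)|\lesssim r_0|r|,\qquad\|\varphi\|_X\lesssim r_0\|v\|_X,\qquad\|\varphi\|_{\mathcal H}\lesssim r_0\|v\|_{\mathcal H}.$$

Consider the direction
$$\xi=(u-u^*+e-\varphi,\ \delta)=\big(v+(\partial_pu_p)\delta-\varphi,\ \delta\big).$$
The derivative of $A_pu-F=A_pv$ along $\xi$ is $A_pv-A_p\varphi+(\delta\cdot\partial_pA_p)v$. The derivative of $r$ is $r+E(e-\varphi)$. By (1.2), $\|(\partial_pA_p)v\|_Y\lesssim\|A_pv\|_Y$; this is the inequality that fails for hyperbolic equations. Consequently
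$$D\mathcal L[\xi]\ge(2-Cr_0)\,\ell .$$

Let $W=\frac12\|u-u^*\|_{\mathcal H}^2+|\delta|^2/(2\gamma)$. Since $p^*\in P$, the normal cone contributes a nonpositive term to $\dot W$. So
$$\dot W\le-D\mathcal L[\xi]+\|\dot u\|_{\mathcal H}\|e-\varphi\|_{\mathcal H}.$$

Injectivity of $\partial_pu_p$ at $p^*$ gives $|\delta|\lesssim\|u_p-u^*\|_X\lesssim\sqrt\ell+\sqrt W$. Hence $\|e-\varphi\|_{\mathcal H}\lesssim r_0(\sqrt\ell+\sqrt W)$. Also $\|\dot u\|_{\mathcal H}\lesssim\sqrt\ell$. For small $r_0$ we obtain
$$\dot W\le-\ell+C_0r_0\|\dot u\|_{\mathcal H}\sqrt W,$$
with $C_0$ independent of $\gamma$ and of the trajectory.

If $\ell$ vanishes at a time when $|\delta|\le r_0$, then $(u,p)=(u^*,p^*)$ from then on. Otherwise put $\eta=\theta/2$, and shrink $r_0$ so that $C_0^2r_0^2\le2\eta$. By (2.3) and Young's inequality,
$$\frac d{d\tau}(W\ell^\eta)\le\ell^\eta\Big(-\ell+C_0r_0\|\dot u\|_{\mathcal H}\sqrt W-\eta\frac{W\|\dot u\|_{\mathcal H}^2}{\ell}\Big)\le-\frac12\ell^{1+\eta}.$$
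Thus $W=O(\ell^{-\eta})$ and $\int^\infty\ell^{1+\eta}<\infty$. Since $\ell$ is nonincreasing, $\ell=O(\tau^{-1/(1+\eta)})$.

Finally, the interpolation inequality $\|v\|_\infty\lesssim\|v\|^\theta\|v\|_{H^s}^{1-\theta}$ gives
$$|\delta|\lesssim|r|+|Ev|\lesssim\sqrt\ell+\ell^{\theta/2}(1+\sqrt W)=O(\ell^{\theta/4}).$$
Together with $\|u-u^*\|_X\lesssim\sqrt\ell+|\delta|$, this proves the theorem. ∎

In two space dimensions we need no assumption on the data or on the initial guess. With $\Phi$ as in (3.6), let
$$\mathcal C=\{p\in P:-\nabla\Phi(p)\in N_P(p)\}$$
be the critical set of $\Phi$ on $P$.

**Theorem 3.4 (limit law).** *Consider case (D) with $d=2$. For all $y\in\mathbb R^N$, all $\lambda,\gamma>0$ and every initial state, the solution of (2.2) has the following properties.*

*(a) $\ell(\tau)\to0$, $\|u(\tau)-u_{p(\tau)}\|_X\to0$, and*
$$\frac1S\int_0^S\operatorname{dist}(p(\tau),\mathcal C)\,d\tau\to0\qquad\text{as }S\to\infty .$$

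*(b) If $\Phi(\mathcal C)$ is finite, then $\ell(\tau)\log\tau\to8\pi(s-1)\Phi_\infty$ for some $\Phi_\infty\in\Phi(\mathcal C)$. If also every critical point at that level is a strict local minimizer on $P$, then $p(\tau)$ converges to one of them.*

*In particular, if $\mathcal C$ is a single point, then $p(\tau)$ converges to it.*

*Proof.* Let $S\to\infty$, and put $K=\frac12\log S$ and $R=\sqrt S/K^3$. Then $\log R\sim K$.

*Step 1: the loss is nearly optimal at most times.* On $[0,S]$ we have $\|u\|_{\mathcal H}\lesssim\sqrt S$. Lemma 3.3 gives, uniformly on this interval,
$$K\ell(\tau)\ge\Psi(p(\tau))-o(1).\tag{3.14}$$
Comparing with a minimizer for $V_R(p(\tau))$ and using convexity in $u$,
$$\ell(\tau)\le V_R(p(\tau))-\frac12\frac d{d\tau}\|u\|_{\mathcal H}^2+R\|\dot u\|_{\mathcal H}.$$
The average of the last two terms over $[0,S]$ is at most
$$\frac{\|u(0)\|_{\mathcal H}^2}{2S}+R\sqrt{\ell(0)/S}=O(K^{-3}).$$
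So the average of $K\ell-\Psi(p)$ is at most $o(1)$. By (3.14), the average of its absolute value tends to zero.

Now apply Markov's inequality to this quantity and to (2.3). Outside a subset of $[0,S]$ of measure $o(S)$ we have, uniformly,
$$K\ell(\tau)=\Psi(p(\tau))+o(1),\qquad\|\dot u\|_{\mathcal H}+|\dot p|\le K/\sqrt S.\tag{3.15}$$
Call these times *good*. Since $\ell$ is nonincreasing, $\ell\to0$. Then (1.2) gives $\|u-u_p\|_X\to0$.

*Step 2: the parameter is nearly critical at good times.* Let $(u,p)$ be the state at a good time, and let $v=u-u_p$. Take the $\varphi_i$ of Lemma 3.3 for the radius $R$. For $q$ in a ball of fixed small radius about $p$, define
$$U(q)=u+u_q-u_p-\sum_i(u_q-u_p)(z_i)\,\varphi_i,\qquad\mathcal G(q)=K\mathcal L(U(q),q).$$
Since $EU(q)=Eu$,
$$\mathcal G(q)=\frac K2\Big\|A_q\Big(v-\sum_i(u_q-u_p)(z_i)\varphi_i\Big)\Big\|_Y^2+\text{const}.$$
Both $\|v\|_X^2$ and $\|\varphi_i\|_X^2$ are $O(1/K)$. So the Hessian of $\mathcal G$ is bounded independently of $S$.

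Since $\|U(q)\|_{\mathcal H}\lesssim\sqrt S$, Lemma 3.3 gives $\mathcal G-\Psi\ge-o(1)$ on the ball. At the center, (3.15) gives $(\mathcal G-\Psi)(p)=o(1)$. Taylor's formula then forces
$$\nabla\mathcal G(p)=\nabla\Psi(p)+o(1).$$

On the other hand,
$$\nabla\mathcal G(p)=K\nabla_p\mathcal L(u,p)-K\langle\dot u,\partial_qU(p)\rangle_{\mathcal H},$$
and the last term is $O(K^2R/\sqrt S)=O(1/K)$. Thus $K\nabla_p\mathcal L=\nabla\Psi(p)+o(1)$.

Multiply the inclusion in (2.2) by $K/\gamma$ and use $K|\dot p|\to0$. This gives $\operatorname{dist}(-\nabla\Psi(p),N_P(p))=o(1)$. The graph of $N_P$ is closed and $P$ is compact. Hence $\operatorname{dist}(p,\mathcal C)=o(1)$, uniformly over good times. This proves (a).

*Step 3: convergence.* Let $\mathcal E(\tau)=\frac12\ell(\tau)\log\tau$. For $S=2^{n+1}$, choose a good time $\tau_n\in[2^n,2^{n+1}]$. Then $\mathcal E(\tau_n)$ approaches the finite set $\Psi(\mathcal C)$.

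Since $\ell$ is nonincreasing, $\mathcal E(\tau_{n+1})\le\mathcal E(\tau_n)+o(1)$. The nearest element of $\Psi(\mathcal C)$ is therefore eventually nonincreasing, and so it is eventually a constant $\Psi_\infty$. Monotonicity of $\ell$ between the $\tau_n$ gives $\mathcal E(\tau)\to\Psi_\infty$. By (3.14) with $S=\tau$,
$$\limsup_{\tau\to\infty}\Psi(p(\tau))\le\Psi_\infty .$$

A subsequence of $p(\tau_n)$ converges to some $q\in\mathcal C$ with $\Psi(q)=\Psi_\infty$. Suppose $q$ is a strict local minimizer. On the intersection of $P$ with any small sphere about $q$, the minimum of $\Psi$ exceeds $\Psi_\infty$. The continuous path $p(\tau)$ cannot cross that sphere at late times. Hence $p(\tau)\to q$. ∎

**Remark 3.3.** Dividing $L_p$ by $\big(\rho_p\sqrt{\det a_p}\big)^{1/2}$ leaves the solutions unchanged and makes every $\kappa_i$ equal to $1$. For this *normalized residual*, $\Phi$ is the ordinary least-squares misfit.

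## 4. Examples

We apply the theorems to the three partial differential equations considered in [1], with smooth data. In Sections 4.2 and 4.3, $\Omega\subset\mathbb R^2$ is a smooth domain with first Dirichlet eigenvalue $\mu_1$ and eigenfunction $e_1>0$. Throughout, $P=[p_-,p_+]\subset(0,\infty)$, and $p^*$ is an interior point.

### 4.1. 1D Transport equation

Take $\partial_tu+p\,\partial_xu=0$ with zero inflow and initial value $f\in C_c^\infty(0,1)$, so that $u_p=f(x-pt)$. Use one exact observation, and suppose $f'=1$ on $\{x_1-pt_1:p\in P\}$.

The least-squares misfit is then the parabola $t_1^2(p-p^*)^2$. Nevertheless, Corollary 3.1 applies to every $q\ne p^*$. Each wrong speed in the interior of $P$ is the limit of a training run whose loss is $O(\tau^{-1/(2s)})$.

### 4.2. 2D Heat equation

Take $\partial_tu=p\Delta u$ with initial value $e_1$ and zero boundary values, so that $u_p=e^{-p\mu_1t}e_1$. Here $\partial_pu_p<0$ throughout $Q$.

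With the normalized residual and one exact observation, $\mathcal C=\{p^*\}$. By Theorem 3.4, training recovers $p^*$ from every guess, every initial network and every learning rate. Also $u(\tau)\to u_{p^*}$ in $X$, and hence in $L^\infty(0,T;H^1)$.

With noise, the normalization becomes essential. Consider any initial and boundary data satisfying the standing assumptions. Let the $z_i$ be independent samples from a density on $Q$, and let $y_i=u_{p^*}(z_i)+\epsilon_i$. The errors $\epsilon_i$ are i.i.d., independent of the sensors, with mean $0$ and variance $\nu^2\in(0,\infty)$. Put
$$\mathcal M(p)=\mathbb E\,|u_p(z_1)-u_{p^*}(z_1)|^2,$$
and let $B>0$ be a Lipschitz constant of $(p\mathcal M)'$ on $P$.

**Corollary 4.1.** *Almost surely, for all large $N$, the following hold for every $\lambda,\gamma>0$ and every initial state of (2.2).*

*(a) With the residual $\partial_tu-p\Delta u$,*
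$$\liminf_{S\to\infty}\frac1S\int_0^S|p(\tau)-p^*|\,d\tau\ge\min\Big(\frac{\nu^2}{2B},\frac{p^*-p_-}2\Big).$$
*If $\nu^2>B(p_+-p_-)$, then $p(\tau)\to p_-$.*

*(b) Suppose $p^*$ is the only critical point of $\mathcal M$ on $P$ and $\mathcal M''(p^*)>0$, as in the example above. With the residual $p^{-1/2}(\partial_tu-p\Delta u)$, $p(\tau)$ converges to the least-squares estimator $\hat p_N$. Moreover, $\hat p_N\to p^*$ as $N\to\infty$.*

*Proof.* By the uniform law of large numbers, $N^{-1}\sum_im_i(p)^2\to\mathcal M(p)+\nu^2$ in $C^2(P)$ almost surely.

In (a), $\kappa_i=p$, so $\Phi'/N\to\nu^2+(p\mathcal M)'$ uniformly. Since $(p\mathcal M)'$ vanishes at $p^*$, this limit is at least $\nu^2-B|p-p^*|$. A point with $\Phi'>0$ is critical only if it equals $p_-$. So $\mathcal C$ stays at least the stated distance from $p^*$, and $\mathcal C=\{p_-\}$ under the additional assumption.

In (b), $\kappa_i=1$. For large $N$, all critical points of $\Phi$ lie in an arbitrarily small interval about $p^*$, on which $\Phi''>0$. So $\mathcal C=\{\hat p_N\}$ and $\hat p_N\to p^*$.

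Theorem 3.4 now gives both conclusions. ∎

### 4.3. 2D Wave equation

Take $\partial_t^2u=p\Delta u$ with initial data $(e_1,0)$ and zero boundary values, so that $u_p=\cos(\sqrt{p\mu_1}\,t)\,e_1$. Use one exact observation with $\sqrt{p_+\mu_1}\,t_1<\pi$.

As for the heat equation, $\partial_pu_p(z_1)<0$ on $P$. The observation set is clear, and the least-squares misfit has no critical point other than $p^*$. Yet Corollary 3.1 applies in case (W0). Every interior $q\ne p^*$ is the limit of a run whose loss is $O(\tau^{-1/s})$. Shrinking $P$ around $p^*$ does not change this.

## 5. Conclusion

For the hyperbolic problems treated here, and for parabolic problems in the plane, kernel-regime training drives the loss to zero whatever the parameter does. The limit of the parameter is decided by the dynamics. A wave speed must be corrected early, because no later loss-decreasing update can remove its error. A diffusivity does not freeze in this way. In the plane it is governed by the weighted misfit (3.6), which becomes least squares after normalization.

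The theorems concern continuous-time training at infinite width, with exact integrals and Sobolev kernels. Proposition 2.1 relates them to finite networks only on bounded time intervals. They do not cover Adam, feature learning or infinitely smooth kernels. They also allow runs in which the speed is found early, so they do not conflict with the successful experiments of [1].

Two questions remain open. One is the global parabolic law in three or more dimensions, or with plain $L^2$ initial and boundary penalties. The other is whether feature learning can release a frozen speed.
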